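# On the multiplicative constant in estimates of the expectation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ have expectation $m$ and variance $\sigma^2$. No estimate of $m$ from $n$ i.i.d. observations has a better rate of $L_1$ error than the average. We ask whether one can have a better constant. The worst-case constant of the average is $\sqrt{2/e}$. We prove that

$$\lim_{n\to\infty}\sqrt n\,\inf_{m_n}\ \sup_{\sigma\le1}\mathbf E|m_n-m|=\sqrt{2/\pi},$$

so the normal law is asymptotically least favourable, although the average is not asymptotically minimax. An explicit estimate has error at most $(\sqrt{2/\pi}+o(1))\,\sigma/\sqrt n$ uniformly when $\sigma^2$ is known within a factor of 6. If nothing is known about $\sigma$, the best constant lies strictly between $\sqrt{2/\pi}$ and $\sqrt{2/e}$. Under a bound on the $p^{th}$ absolute moment, $1<p\le2$, the best estimate gains a factor between $\sqrt{\pi/e}$ and $2$ over the average.

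## 1 Introduction

Let $X_1,\ldots,X_n$ be independent copies of a real random variable $X$ with expectation $m$ and variance $\sigma^2$. An estimate $m_n$ is a measurable function of the sample. The average $\widehat m_n=\sum_{i=1}^nX_i/n$ satisfies

$$\mathbf E|\widehat m_n-m|\le\frac{\sigma}{\sqrt n}.\tag{1}$$

If only $\mathbf E|X|^p$ is finite, $1<p\le2$, the inequality of von Bahr and Esseen [2] gives the rate $n^{-(p-1)/p}$. Antos [1] showed that no estimate improves these rates, and observed that this leaves only the multiplicative constant to a competitor. Our question is whether a competitor can really lower the constant, and how far.

Two examples delimit the answer for (1). For normal laws with a given variance the average is minimax (Wolfowitz [11]), so no estimate has a constant below $\sqrt{2/\pi}=0.797\ldots$. Next, let $X=l>0$ with probability $\lambda/n$ and $X=0$ otherwise, where $\lambda\le1$. Then $\widehat m_n<m$ only if all observations vanish, hence

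$$\mathbf E|\widehat m_n-m|=2m(1-\lambda/n)^n.\tag{2}$$

For $\lambda=1/2$ this is asymptotic to $\sqrt{2/e}\,\sigma/\sqrt n$, where $\sqrt{2/e}=0.857\ldots$.

Whether the gap can be closed depends on what is known about the scale. Rough knowledge of $\sigma$ closes it entirely (Section 2). Without such knowledge a part of it can be closed, but not all (Section 3). Section 4 treats $p<2$. We do not determine the exact optimal constant for unknown scale or for $p<2$.

## 2 Known scale

Let $v>0$ be given. For $n\ge3$ put $k=\lceil\sqrt n\rceil$, $r=n-k$ and

$$\widetilde m_n=\widehat m_k+\frac1r\sum_{i=k+1}^n\frac{X_i-\widehat m_k}{1+(X_i-\widehat m_k)^2/(rv)}.$$

**Theorem 1** *There is an absolute constant $C$ such that for every distribution with $\sigma^2\le v$,*

$$\mathbf E|\widetilde m_n-m|\le\left(\sqrt{\frac2\pi}+Cn^{-1/4}\right)\sqrt{\frac{\max(\sigma^2,v/6)}{n}}.$$

Together with the normal example, this gives the minimax constant.

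**Corollary 1** *For every $v>0$,*

$$\lim_{n\to\infty}\sqrt{n/v}\ \inf_{m_n}\ \sup_{\sigma^2\le v}\mathbf E|m_n-m|=\sqrt{2/\pi}.\quad\square$$

REMARK. Smooth damping of large observations is the device of Catoni [5], and a damped correction of a pilot estimate is used by Lee and Valiant [8]. They obtain the normal constant in deviation bounds as the confidence level tends to one. Van Parys and Zwart [10] prove sharp constants in that regime under a $p^{th}$ moment bound as well.

Theorem 1 cannot be obtained by matching the normal tail at every level and integrating. Indeed, let $X=\sqrt n$ with probability $1/n$ and $X=0$ otherwise. For $X$ or for $-X$, any estimate errs by at least $1/\sqrt n$ with probability at least $e^{-1}-o(1)\approx0.368$. The corresponding normal probability is about $0.317$. $\square$

The proofs use Poisson sampling. Let $Y,Y_1,Y_2,\ldots$ be i.i.d. with finitely many values $y_j$, and let $n'$ be an independent Poisson variable with mean $n$. The numbers $N_j$ of occurrences of $y_j$ among $Y_1,\ldots,Y_{n'}$ are independent Poisson variables with means $\lambda_j=n\mathbf P\{Y=y_j\}$. Put

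$$S_n=\sum_{i=1}^n(Y_i-\mathbf EY),\qquad S=\sum_jy_j(N_j-\lambda_j).$$

Then $S=S_n+(n'-n)\mathbf EY+\Delta$, where $\Delta$ is, up to sign, a sum of $|n'-n|$ terms $Y_i-\mathbf EY$. Since $n'-n$ is centred and independent of $S_n$, Jensen's inequality gives, for every real $b$,

$$\mathbf E|S_n-b|\le\mathbf E|S-b|+\mathbf E|\Delta|,\qquad \mathbf E\Delta^2\le\sqrt n\,\mathbf EY^2.\tag{3}$$

Call a $\{0,1\}$-valued function $F$ of $N=(N_j)$ *monotone* if in each variable it is either nondecreasing or nonincreasing. With $e_j$ the $j^{th}$ unit vector, write

$$D_jF=F(N+e_j)-F(N),\qquad g_j=\mathbf ED_jF,\qquad\beta=\mathbf EF.$$

Note that $-\beta\le g_j\le1-\beta$, and that $\mathbf E\{(N_j-\lambda_j)F\}=\lambda_jg_j$. For the monotone function $F=I_{\{S>b\}}$ we therefore have

$$\mathbf E|S-b|=\mathbf E\{(S-b)(2F-1)\}=2\sum_j\lambda_jy_jg_j-b(2\beta-1).\tag{4}$$

Now replace each $\lambda_j$ by $\lambda_j\rho_j(t)$, where $\rho_j$ is smooth, positive, and monotone in the same direction as $F$ is in its $j^{th}$ variable. Let $\beta(t)$ be the resulting expectation of $F$. From $\partial\mathbf EF/\partial\lambda_j=\mathbf ED_jF$ (the Poisson form of the Margulis–Russo formula),

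$$\beta'(t)=\sum_j\lambda_j|\rho_j'(t)|\,\mathbf E\{L_t(N)|D_jF|\},\qquad L_t(N)=\prod_j\rho_j(t)^{N_j}e^{-\lambda_j(\rho_j(t)-1)}.\tag{5}$$

Damping reduces the variance only by an amount of the order of the fourth moment. The $L_1$ Berry–Esseen bound (Goldstein [7]) has an error of the order of the third absolute moment, which is too large for our purpose. We use the following lemma instead.

**Lemma 1** *Let $Y,Y_1,\ldots,Y_n$ be i.i.d., and let $s>0$ satisfy $|Y|<2s$ and*

$$n\,\mathbf E\left\{\frac{Y^2}{1-Y^2/(4s^2)}\right\}\le s^2.$$

*Then for every real $b$,*

$$\mathbf E|S_n-b|\le\sqrt{\frac2\pi s^2+b^2}+sn^{-1/4}.$$

PROOF. By scaling, let $s=1$. Rounding $Y$ towards zero preserves the hypothesis, so we may assume that $Y$ has finitely many values. By (3) it suffices to prove $\mathbf E|S-b|\le\sqrt{2/\pi+b^2}$.

Put $z_j=y_j(1-y_j^2/4)^{-1/2}$. Then $\sum_j\lambda_jz_j^2\le1$ and $y_j=z_j(1+z_j^2/4)^{-1/2}$. Use (5) with $F=I_{\{S>b\}}$ and

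$$\rho_j(t)=\exp\{2\,\mathrm{arsinh}(tz_j/2)\},\qquad t\in\mathbb R.$$

We have $\rho_j(t)\rho_j(-t)=1$ and $\rho_j(t)+\rho_j(-t)-2=t^2z_j^2$. Hence

$$\rho_j'(t)\rho_j'(-t)=\frac{z_j^2}{1+t^2z_j^2/4},\qquad L_tL_{-t}=e^{-t^2\sum_j\lambda_jz_j^2}\ge e^{-t^2}.$$

Since $z_jg_j\ge0$, the Cauchy–Schwarz inequality applied to (5) gives

$$\sqrt{\beta'(t)\beta'(-t)}\ge e^{-t^2/2}\sum_j\frac{\lambda_jz_jg_j}{\sqrt{1+t^2z_j^2/4}}.$$

Integrate over $t>0$. The integrals of $\beta'(t)$ and $\beta'(-t)$ are at most $1-\beta$ and $\beta$, so the left side contributes at most $\sqrt{\beta(1-\beta)}$. On the right, $(1+t^2z_j^2/4)^{-1/2}$ is convex in $t^2$, and $t^2$ has mean one under the density $\sqrt{2/\pi}\,e^{-t^2/2}$. By Jensen's inequality,

$$\sqrt{\beta(1-\beta)}\ge\sqrt{\pi/2}\,\sum_j\lambda_jy_jg_j.$$

Now (4) and the identity $4\beta(1-\beta)+(2\beta-1)^2=1$ yield

$$\mathbf E|S-b|\le\sqrt{2/\pi}\cdot2\sqrt{\beta(1-\beta)}+|b|\,|2\beta-1|\le\sqrt{2/\pi+b^2}.\quad\square$$

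PROOF OF THEOREM 1. By scaling, let $v=1$. Condition on $X_1,\ldots,X_k$ and put

$$\xi=m-\widehat m_k,\quad\tau=\max(\sigma^2,1/6)+\xi^2,\quad Z=\frac{X-\widehat m_k}{\sqrt r},\quad w=\frac1{1+Z^2},\quad Y=wZ.$$

Then $r\mathbf EZ^2\le\tau$ and $Y^2=w(1-w)\le1/4$. With $S_r$ formed from the last $r$ observations,

$$\sqrt r(\widetilde m_n-m)=S_r-b,\qquad b=r\mathbf E\{Z-Y\}=r\mathbf E\{Z^2Y\}.$$

By the Cauchy–Schwarz inequality,

$$b^2\le\tau\, r\mathbf E\{Z^2w(1-w)\}\le\tau^2/4.\tag{6}$$

Suppose first that $\tau\le1.01$. Let $s^2=\tau-\pi b^2/2$, which is positive by (6), and let $\kappa=1/(4s^2)$. Then

$$\kappa+\frac{\pi\tau}2\le\frac1{4\tau(1-\pi\tau/8)}+\frac{\pi\tau}2<2.\tag{7}$$

The last inequality holds because the middle expression is convex on $[1/6,1.01]$ and equals $1.866\ldots$ and $1.996\ldots$ at the endpoints. In particular $\kappa Y^2<1$. Furthermore,

$$1-\frac{w^2}{1-\kappa w(1-w)}=\frac{(1-w)(1+w-\kappa w)}{1-\kappa w(1-w)}\ge(2-\kappa)w(1-w).$$

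Multiply by $rZ^2$, take expectations, and use (6) and (7):

$$r\,\mathbf E\left\{\frac{Y^2}{1-\kappa Y^2}\right\}\le\tau-(2-\kappa)\frac{b^2}\tau\le s^2.$$

Thus Lemma 1 applies. As $2s^2/\pi+b^2=2\tau/\pi$, it gives $\mathbf E|S_r-b|\le(\sqrt{2/\pi}+r^{-1/4})\sqrt\tau$.

If $\tau>1.01$, then $\xi^2>0.01$, and by (6)

$$\mathbf E|S_r-b|\le\sqrt\tau+\tau/2\le2\tau\le202\,\xi^2.$$

Finally, average over $X_1,\ldots,X_k$. Since $\mathbf E\xi^2\le1/k$,

$$\sqrt r\,\mathbf E|\widetilde m_n-m|\le\left(\sqrt{2/\pi}+r^{-1/4}\right)\sqrt{\max(\sigma^2,1/6)+1/k}+202/k.$$

The theorem follows from $k\ge\sqrt n$ and $n/r=1+O(n^{-1/2})$. $\square$

## 3 Unknown scale

By Theorem 1, the bound (1) holds asymptotically with the constant $\sqrt{2/\pi}$ when $\sigma^2$ is known within a factor of 6. The factor cannot be arbitrarily large.

**Theorem 2** *There are $R<\infty$ and $\epsilon>0$ such that for every sequence $\{m_n\}$ of estimates,*

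$$\liminf_{n\to\infty}\ \sup_{1\le\sigma^2\le R}\frac{\sqrt n\,\mathbf E|m_n-m|}\sigma\ge\sqrt{\frac2\pi}+\epsilon.$$

*The supremum may be restricted to distributions on two integers.*

The average can nevertheless be improved with no information on the scale. Let

$$m_n^{(c)}=\widehat m_n-\frac cn\Big(\max_iX_i+\min_iX_i-2\widehat m_n\Big).$$

**Theorem 3** *There is $c>0$ such that*

$$\limsup_{n\to\infty}\ \sup_{0<\sigma<\infty}\frac{\sqrt n\,\mathbf E|m_n^{(c)}-m|}\sigma<\sqrt{\frac2e}.$$

**Corollary 2** *The best asymptotic constant in (1) over all sequences of estimates satisfies*

$$\sqrt{\frac2\pi}<\inf_{\{m_n\}}\ \limsup_{n\to\infty}\ \sup_{0<\sigma<\infty}\frac{\sqrt n\,\mathbf E|m_n-m|}\sigma<\sqrt{\frac2e}.\quad\square$$

REMARK. At a single high confidence level, ignorance of the variance costs nothing in the leading constant [8]. Theorem 2 shows that the $L_1$ error behaves differently. Knowledge of the variance within a bounded factor also matters in the work of Devroye, Lerasle, Lugosi and Oliveira [6] on estimates that serve many confidence levels at once. $\square$

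REMARK. We do not claim the value $\sqrt{2/e}$ for the average as new. Li and Prokhorov [9] compute the largest $L_1$ error of the average over two-point laws for each $n$, and state that it is the largest over all laws. The dual problem concerns the sum of squared degrees of a uniform hypergraph, which is maximized in [12]. Theorem 3 needs a description of the nearly extremal cases, so we prove the limiting inequality in that form in Lemma 3. $\square$

The obstruction behind Theorem 2 is the discreteness of a count. We detect it with a prior on a suitably shifted lattice. For integers $j,k\ge0$ let

$$x_j=j+\frac23,\qquad f_k(x)=\frac{x^{k-1/2}e^{-x}}{k!},\qquad\Psi_k(d)=\sum_{j\ge0}f_k(x_j)|d-x_j|,\qquad B_k=\min_d\Psi_k(d).$$

**Lemma 2** *As $k\to\infty$,*

$$B_k\ge\sqrt{\frac2\pi}\left(1+\frac1{36k}+o(1/k)\right).$$

PROOF. Put $a=k+1/2$ and $d=k+1/6$, the midpoint of $x_{k-1}$ and $x_k$. Write $f=f_k$, extended by zero to $x\le0$. It is the gamma density with shape $a$, multiplied by $\Gamma(a)/k!\sim k^{-1/2}$. Uniformly for $|x-k|\le1$ we have $f(x)\sim1/(k\sqrt{2\pi})$.

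Let $h=f'/f=(a-1-x)/x$. Under the gamma law, the $L_4$ norms of $x-d$, $h$, $h'$ and $h''$ are $O(k^{1/2})$, $O(k^{-1/2})$, $O(k^{-1})$ and $O(k^{-2})$, respectively. Since $f''=(h^2+h')f$ and $f'''=(h^3+3hh'+h'')f$,

$$\int|f''|+\int|x-d|\,|f'''|=O(k^{-3/2}).\tag{8}$$

We use the Euler–Maclaurin formula for midpoints,

$$\sum_{i\ge0}\varphi(i+1/2)=\int_0^\infty\varphi+\frac{\varphi'(0)}{24}+O\left(\int_0^\infty|\varphi'''|\right),$$

in which the last two terms may also be replaced by $O(\int_0^\infty|\varphi''|)$. Apply it on both sides of $d$. By (8),

$$\Psi_k(d)=\int|x-d|f+\frac{f(d)}{12}+O(k^{-3/2}),\qquad\Psi_k'(d)=\int\mathrm{sgn}(d-x)f+O(k^{-3/2}).$$

The median $M$ of the gamma law with shape $a$ is $a-1/3+o(1)=d+o(1)$ (see Berg and Pedersen [4]). Hence $\Psi_k'(d)=o(1/k)$. The convex function $\Psi_k$ is linear on $[x_{k-1},x_k]$, and its slope jumps by an amount of order $1/k$ at each endpoint. For large $k$ its minimum is therefore attained in this interval, and $B_k=\Psi_k(d)+o(1/k)$.

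Since $(x-a)f=-(xf)'$,

$$\int|x-d|f\ge\int|x-M|f=\int(x-a)\,\mathrm{sgn}(x-M)f=\frac{2M^ae^{-M}}{k!}.$$

By Stirling's formula, $k!=\sqrt{2\pi}\,a^ae^{-a}\exp\{-1/(24a)+o(1/a)\}$. Also $M^ae^{-M}=a^ae^{-a}\exp\{-1/(18a)+o(1/a)\}$ and $f(d)/12\sim\sqrt{2/\pi}/(24k)$. The lemma follows from $\frac1{24}-\frac1{18}+\frac1{24}=\frac1{36}$. $\square$

PROOF OF THEOREM 2. For $1/2<\theta<1$ put $\lambda_j=\theta x_j$ and $u_j=e^{-(1-\theta)x_j}$. As $\theta\to1$, both $\sum_ju_j$ and $\sum_k\theta^{k+1/2}$ equal $1/(1-\theta)+O(1)$. On the other hand, Lemma 2 and the divergence of the harmonic series give

$$\sum_k\theta^{k+1/2}\left(B_k-\sqrt{2/\pi}\right)\to\infty.$$

So we can fix $\theta$ with $\sum_k\theta^{k+1/2}B_k>\sqrt{2/\pi}\sum_ju_j$.

Define $B_{k,J}$ like $B_k$, summing only over $j\le J$. For fixed $k$ the minimizers are bounded in $J$, because they satisfy $f_k(x_0)|d-x_0|\le B_k$. Hence $B_{k,J}\uparrow B_k$, and for some $J$ and $\epsilon>0$,

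$$\sum_{k\le J}\theta^{k+1/2}B_{k,J}\ge\left(\sqrt{2/\pi}+\epsilon\right)\sum_{j\le J}u_j.\tag{9}$$

Let $l=\lceil2\sqrt n\rceil$. For $j\le J$ consider the law under which $X=l$ with probability $\lambda_j/n$ and $X=0$ otherwise. Its mean is $l\lambda_j/n$. Its variance is at most $l^2\lambda_j/n$ and tends to $4\lambda_j$, so for large $n$ it lies in $[1,R]$ with $R=4(J+1)$.

Denote by $Q_j$ the value of $\sqrt n\,\mathbf E|m_n-m|/\sigma$ under this law. Let $K$ be the number of nonzero observations, and put $d_k=(n/l)\mathbf E\{m_n\mid K=k\}$, which does not depend on $j$. Jensen's inequality and the Poisson limit of the binomial probabilities give

$$Q_j\ge(1-o(1))\,\lambda_j^{-1/2}\sum_{k\le J}\frac{\lambda_j^ke^{-\lambda_j}}{k!}|d_k-\lambda_j|,$$

where the $o(1)$ does not depend on the estimate. Since $u_je^{-\lambda_j}=e^{-x_j}$,

$$\sum_{j\le J}u_jQ_j\ge(1-o(1))\sum_{k\le J}\theta^{k+1/2}\sum_{j\le J}f_k(x_j)\left|\frac{d_k}\theta-x_j\right|\ge(1-o(1))\sum_{k\le J}\theta^{k+1/2}B_{k,J}.$$

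By (9), $\max_jQ_j\ge\sqrt{2/\pi}+\epsilon-o(1)$. $\square$

For Theorem 3 we return to (5). The combination of Jensen's inequality with one-dimensional monotone transport in the next proof follows an idea from Barthe's proof of the Brascamp–Lieb inequality [3].

**Lemma 3** *For every monotone $F$, the sum $W=\sum_j\lambda_jg_j^2$ is at most $1/(2e)$. Moreover, for each $\epsilon>0$ there is $\delta>0$, depending only on $\epsilon$, such that if $W>1/(2e)-\delta$, then the indices with $\big||g_j|/\sqrt W-\sqrt2\big|>\epsilon$ contribute at most $\epsilon W$ to the sum.*

PROOF. Assume $W>0$. Discard the variables with $g_j=0$, on which $F$ does not depend. Put $G_j=\lambda_jg_j^2/W$ and $a_j=W/g_j^2=\lambda_j/G_j$. Define a random pair $(J,N^*)$ by

$$\mathbf P\{J=j,N^*=\nu\}=\frac{\lambda_j|g_j|}W\,\mathbf P\{N=\nu\}\,|D_jF(\nu)|.$$

Then $\mathbf P\{J=j\}=G_j$. Write $\mathbf EN_j^*=A_jG_j$, where $0\le A_j<\infty$. By (5) and Jensen's inequality,

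$$\beta'(t)=W\,\mathbf E\left\{\frac{|\rho_J'(t)|}{|g_J|}L_t(N^*)\right\}\ge W\prod_j\left(\frac{|\rho_j'(t)|}{|g_j|}\rho_j(t)^{A_j}e^{-a_j(\rho_j(t)-1)}\right)^{G_j}.$$

For $0<t<1$ let $\rho_j(t)$ be a quantile of the gamma law with shape $A_j+1$ and rate $a_j$, of order $t$ if $g_j>0$ and of order $1-t$ if $g_j<0$. Then $|\rho_j'|\rho_j^{A_j}e^{-a_j\rho_j}=\Gamma(A_j+1)a_j^{-A_j-1}$ for all $t$. Since $\int_0^1\beta'\le1$ and $1/|g_j|=\sqrt{a_j/W}$,

$$1\ge\sqrt W\prod_j\gamma(A_j,a_j)^{G_j},\qquad\gamma(A,a)=\Gamma(A+1)\,e^a\,a^{-A-1/2}.\tag{10}$$

With $\alpha=A+1/2$ we have

$$\log\gamma(A,a)=\Big[\log\Gamma(\alpha+\tfrac12)+\alpha-\alpha\log\alpha\Big]+\alpha\Big[\frac a\alpha-1-\log\frac a\alpha\Big].$$

The second bracket is nonnegative. The first equals $\log\sqrt{2e}$ at $\alpha=1/2$ and is strictly increasing in $\alpha$. Indeed, the digamma function $\psi$ is strictly concave, so $\psi(\alpha+1/2)>\int_\alpha^{\alpha+1}\psi=\log\alpha$. Thus $\gamma\ge\sqrt{2e}$, and (10) gives $W\le1/(2e)$.

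The same decomposition shows that $\gamma(A,a)\to\sqrt{2e}$ forces $\alpha\to1/2$, and then $a\to1/2$. By (10),

$$\sum_jG_j\log\frac{\gamma(A_j,a_j)}{\sqrt{2e}}\le\frac12\log\frac1{2eW}.$$

The second assertion follows by Markov's inequality. $\square$

PROOF OF THEOREM 3. The estimate is affine equivariant and Lipschitz in the sample. We may therefore restrict the supremum to laws with finitely many values, $m=0$ and $\sigma=1$. Put $Y=X/\sqrt n$, so that $\sum_j\lambda_jy_j^2=1$ and

$$\sqrt n\,m_n^{(c)}=S_n-cT_n,\qquad T_n=\max_iY_i+\min_iY_i-2S_n/n.$$

Here $\mathbf ET_n^2\le16\,\mathbf E\max_iY_i^2\le16$. With $F=I_{\{S>0\}}$, relations (3), (4) and Lemma 3 give

$$\mathbf E|S_n|-n^{-1/4}\le2\sum_j\lambda_jy_jg_j\le2\sqrt W\le\sqrt{2/e}.\tag{11}$$

Suppose that the theorem is false. Then for each integer $r\ge2$ there are $n\ge r^8$ and a law such that

$$\mathbf E|S_n-T_n/r|\ge\sqrt{2/e}-r^{-2}.\tag{12}$$

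Let $r\to\infty$. All terms of (11) then tend to $\sqrt{2/e}$, so

$$W\to1/(2e),\qquad\sum_j\lambda_j\big(y_j-g_j/\sqrt W\big)^2\to0.$$

By Lemma 3 and Markov's inequality, there are index sets $H$ with $\sum_{j\in H}\lambda_jg_j^2/W\to1$ on which, uniformly, $|g_j|/\sqrt W\to\sqrt2$ and $y_j-g_j/\sqrt W\to0$.

On $H$ we have $|g_j|\to e^{-1/2}>1/2$. As all $g_j$ lie in an interval of length one, those with $j\in H$ eventually have a common sign. Pass to a subsequence on which this sign is fixed. We treat the positive sign, the other case being symmetric. Then

$$\max_{j\in H}|y_j-\sqrt2|\to0,\qquad\sum_{j\in H}\lambda_j\to\frac12,\qquad\sum_{j\notin H}\lambda_jy_j^2\to0.$$

The number of observations with values indexed by $H$ converges in law to a Poisson variable $K$ with mean $1/2$. The centred contribution of the other observations to $S_n$ tends to zero in probability, and so does their largest absolute value. Therefore

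$$(S_n,T_n)\to\sqrt2\,\big(K-1/2,\ I_{\{K\ge1\}}\big)\quad\text{in law}.$$

The second moments are bounded, so

$$\mathbf E|S_n-T_n/2|\to\sqrt{2/e}-\eta,\qquad\eta=(1-e^{-1/2})/\sqrt2>0.$$

By convexity and (11),

$$\mathbf E|S_n-T_n/r|\le\Big(1-\frac2r\Big)\mathbf E|S_n|+\frac2r\,\mathbf E|S_n-T_n/2|\le\sqrt{\frac2e}+\frac1{r^2}-\frac{2\eta-o(1)}r.$$

This contradicts (12) for large $r$. $\square$

## 4 Lower moments

Let $1<p\le2$ and $q=p/(p-1)$. Put

$$C_p=2(eq)^{-1/q},\qquad\mathcal R_p(m_n)=n^{1/q}\sup_{\mathbf E|X|^p\le1}\mathbf E|m_n-m|,\qquad\overline m_n=\frac1n\sum_{i=1}^n\frac{X_i}{1+|X_i|^p/(2n)}.$$

**Theorem 4** *For $1<p\le2$,*

$$\lim_{n\to\infty}\mathcal R_p(\widehat m_n)=C_p,\qquad\limsup_{n\to\infty}\mathcal R_p(\overline m_n)\le\sqrt{\frac e\pi}\,C_p,\qquad\liminf_{n\to\infty}\inf_{m_n}\mathcal R_p(m_n)\ge\frac{C_p}2.$$

REMARK. Thus for every such $p$ another estimate gains a factor of at least $\sqrt{\pi/e}=1.075\ldots$ over the average, and none gains more than $2$. The last bound is the two-point argument from the introduction of [1] with optimized parameters. $\square$

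PROOF OF THEOREM 4. *Lower bounds.* Let $l=\lceil(nq)^{1/p}\rceil$, and let $X=l$ with probability $l^{-p}$ and $X=0$ otherwise. Then $\mathbf E|X|^p=1$ and

$$m\,\mathbf P\{X_1=\cdots=X_n=0\}=l^{1-p}(1-l^{-p})^n\sim\tfrac12C_p\,n^{-1/q}.$$

By (2), the error of the average is twice this quantity. On the zero sample, any estimate errs by at least $m$ for $X$ or for $-X$. This proves the third assertion.

*The average.* We may assume that $X$ has finitely many values. Use (3) with $Y=n^{-1/p}X$ and $b=0$. For independent centred variables $V_i$, the inequality of [2] states that $\mathbf E|\sum V_i|^p\le2\sum\mathbf E|V_i|^p$. It gives $\mathbf E|\Delta|^p\le2^{p+1}n^{-1/2}$. By (4) and Hölder's inequality, it remains to show that

$$\sum_j\lambda_j|g_j|^q\le1/(eq)$$

for every monotone $F$. Replacing $F$ by $1-F$ if necessary, assume $\beta\ge1/2$. Then $|g_j|\le\beta$, so the sum is at most $\beta^{q-2}W$.

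Suppose that $\beta=e^{-h}$ with $h<1/2$. Apply Lemma 3 to $FI_{\{N_0=0\}}$, where $N_0$ is a new independent Poisson variable with mean $1/2-h$. This gives

$$e^{2h-1}W+(1/2-h)e^{-1}\le1/(2e),$$

that is, $W\le he^{-2h}$. Hence $\beta^{q-2}W\le he^{-qh}\le1/(eq)$. If instead $\beta\le e^{-1/2}$, Lemma 3 gives $\beta^{q-2}W\le\frac12e^{-q/2}\le1/(eq)$ directly.

*The estimate $\overline m_n$.* Put

$$\theta=\frac2p-1,\quad Z=n^{-1/p}X,\quad U=|Z|^p,\quad w=\frac1{1+U/2},\quad Y=wZ,\quad\omega=U^\theta w.$$

Then $n\mathbf EU\le1$ and $n^{1/q}(\overline m_n-m)=S_n-b$, where $b=n\mathbf E\{UY\}/2$. Direct calculation and the Cauchy–Schwarz inequality give

$$Y^2=U\omega w=2\omega(1-w),\qquad b^2\le\tfrac12\,n\mathbf E\{U\omega(1-w)\}.\tag{13}$$

Let $\theta\le1/4$. Then

$$\frac1{w(2-w)}=\frac{(2+U)^2}{4(1+U)}\ge\max\Big(1,\frac{3+U}4\Big)\ge U^\theta,$$

so $\omega(2-w)\le1$. In particular $\omega\le1$ and $\omega(1-w)\le1/2$. By (13), $b^2\le1/4$, so $s^2=1-\pi b^2/2$ exceeds $1/2$. It follows that

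$$1-\frac{Y^2}{4s^2}\ge1-\omega(1-w)\ge w>0.$$

Using (13) again,

$$n\,\mathbf E\left\{\frac{Y^2}{1-Y^2/(4s^2)}\right\}+\frac\pi2b^2\le n\mathbf E\Big\{U\omega\Big(1+\frac\pi4(1-w)\Big)\Big\}\le n\mathbf E\{U\omega(2-w)\}\le1.$$

Lemma 1 now gives $\mathbf E|S_n-b|\le\sqrt{2/\pi}+n^{-1/4}$. This suffices, because $(1+\log q)/q$ decreases for $q\ge1$, and hence $\sqrt{2/\pi}=\sqrt{e/\pi}\,C_2\le\sqrt{e/\pi}\,C_p$.

Let $\theta>1/4$. Since $\omega=2^\theta(1-w)^\theta w^{1-\theta}$, relation (13) gives

$$\mathbf E(S_n-b)^2\le n\mathbf EY^2+b^2\le n\mathbf E\{U\omega\}\le2^\theta\theta^\theta(1-\theta)^{1-\theta}=\tfrac12\theta^\theta e^{1-\theta}\,C_p^2,$$

where we used $2/q=1-\theta$. The factor $\frac12\theta^\theta e^{1-\theta}$ decreases on $(0,1)$ and equals $0.748\ldots<e/\pi$ at $\theta=1/4$. $\square$

## References

[1] A. Antos. On nonparametric estimates of the expectation. Manuscript, 2000.

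[2] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36:299–303, 1965.

[3] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 134:335–361, 1998.

[4] C. Berg and H. L. Pedersen. The Chen–Rubin conjecture in a continuous setting. *Methods and Applications of Analysis*, 13:63–88, 2006.

[5] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48:1148–1185, 2012.

[6] L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 44:2695–2725, 2016.

[7] L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38:1672–1689, 2010.

[8] J. C. H. Lee and P. Valiant. Optimal sub-Gaussian mean estimation in $\mathbb R$. In *62nd IEEE Symposium on Foundations of Computer Science*, 2021.

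[9] Z. Li and A. Prokhorov. Improved semi-parametric bounds for tail probability and expected loss: theory and applications. arXiv:2404.02400, 2024.

[10] B. P. G. van Parys and B. Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899, 2026.

[11] J. Wolfowitz. Minimax estimates of the mean of a normal distribution with known variance. *Annals of Mathematical Statistics*, 21:218–230, 1950.

[12] *Maximizing the sum of squared degrees in every fixed rank.* arXiv:2612.24469, 2026.
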